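# Universality and the Resolution Limit of Algebraic Complete Intersections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tamai recently gave a test of whether a distribution lies near a real complete intersection of dimension $l$, degree at most $d$ and condition number at most $k$. We determine how much this hypothesis can express in high ambient dimension. Every closed stably parallelizable manifold, of any dimension, is a complete intersection of quadrics in a unit disk, with condition number bounded by an absolute constant. Moreover, every continuous map from such a manifold to a disk lies within $\sqrt\varepsilon$ of a realization with condition number $O(1/\varepsilon)$, and this order is optimal in every degree. The hypothesis therefore has a resolution limit of order $1/k$. Above this tolerance every distribution satisfies it, once the ambient dimension is large enough. Below it, the hypothesis fails even for certain noiseless data on a torus whose reach is bounded below in terms of $l$ alone.

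## 1. Introduction and Motivation

A test of the manifold hypothesis starts from a class of candidate manifolds. The class should be large enough to approximate the manifolds one hopes to find, and small enough that a good fit is evidence of structure. Fefferman, Mitter and Narayanan [FMN16] use manifolds with bounds on volume and reach. Lerario, Roos Hoefgeest, Scolamiero and Tamai [LRST25] use real varieties of bounded degree.

Tamai [Tam26] introduced the class $\mathcal H_n(l,d,k)$ of $l$-dimensional complete intersections in the disk $D^n$ with degree at most $d$ and condition number at most $k$ (see Section 2.1). From samples of a measure $\mu$, his algorithm certifies with high probability at least one of two alternatives, where $C_1$ depends on $k$ and $C_2$ is universal:

- **(A)** some $Z\in\mathcal H_n(l,d,C_2k)$ satisfies $\int\operatorname{dist}(x,Z)^2d\mu\le C_1\varepsilon$;
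- **(B)** no $Z\in\mathcal H_n(l,d,k)$ satisfies $\int\operatorname{dist}(x,Z)^2d\mu\le \varepsilon/C_1$.

The regime of interest there is $n\to\infty$ with $l,d,k$ fixed. The bounds on $d$ and $k$ are meant to control the geometry of $Z$ and to guard against overfitting. We determine how much control remains in this regime. The answer concerns the class itself, so it limits every refinement of the test, whatever its sample size, running time or constants.

### 1.1. The Main Results

We regard $\mathbb R^m$ as a coordinate subspace of $\mathbb R^n$.

**Theorem 1.1.1 (Universality).** *There is an absolute constant $A\ge1$ with the following property. Let $M$ be a closed stably parallelizable smooth manifold of dimension $l\ge1$, let $f:M\to D^m$ be continuous, and let $0<\varepsilon\le1$. For all sufficiently large $n$ there is a smooth embedding $\iota:M\to\operatorname{int}D^n$ such that*
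$$\iota(M)\in\mathcal H_n(l,2,A/\varepsilon)\qquad\text{and}\qquad \max_{p\in M}|\iota(p)-f(p)|^2\le\varepsilon .$$

The assumption on $M$ is necessary, since a regular zero set has trivial normal bundle. Thus the bounds $d=2$, $k=A$ exclude no closed manifold that occurs as a regular zero set at all. They admit every closed orientable surface or three-manifold, and every exotic sphere [KM63].

For the testing problem, write
$$\mathcal R_n(\mu):=\inf_{Z\in\mathcal H_n(l,d,k)}\int\operatorname{dist}(x,Z)^2\,d\mu(x).$$
Let $\nu_m$ be the uniform probability measure on the sphere $\Sigma_m:=\{x\in\mathbb R^m:|x|=1/2\}$. It is our model of pure noise.

**Theorem 1.1.2 (Resolution limit).** *Fix $l\ge1$, $d\ge2$ and $k\ge A$.*

*(i) For every $m$ and all sufficiently large $n$, every probability measure $\mu$ on $D^m$ satisfies*
$$\mathcal R_n(\mu)\le A/k .$$

*(ii) For all sufficiently large $m$ there is a smooth $l$-torus in $\Sigma_m$, of reach at least $c_l>0$, carrying a probability measure $\mu$ with*
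$$\mathcal R_n(\mu)\ge \frac1{200k}\qquad\text{for every }n\ge m .$$
*Here $c_l$ depends only on $l$. The same lower bound holds for $\nu_m$ as soon as $m\ge m_0(l,k)$, whatever the degree $d$.*

For large $n$, noiseless data on this torus and pure noise have the same optimal risk, up to an absolute factor. Alternative (B) is false for every measure on $D^m$ once $\varepsilon/C_1\ge A/k$. Alternative (A) is false for a suitable torus once $C_1\varepsilon<1/(200C_2k)$. Raising $d$ and $k$ does not remove the obstruction: the volume of the torus grows, but its reach stays above $c_l$.

The bound for $\nu_m$ also shows that the order $1/\varepsilon$ in Theorem 1.1.1 is optimal for every $M$, even if arbitrary degrees are allowed. Indeed, $f$ may be taken onto $D^m$.

Theorem 1.1.1 uses spare coordinates, and we give no bound on their number. With higher degree, the hypothesis becomes vacuous without any.

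**Theorem 1.1.3.** *There is an absolute constant $A'$ with the following property. For $l\ge1$, $0<\varepsilon\le1/2$ and all sufficiently large $n$, some $Z\in\mathcal H_n(l,d,k)$ with $d,k\le\varepsilon^{-A'}$ satisfies $\operatorname{dist}(x,Z)^2\le\varepsilon$ for every $x\in D^n$.*

We do not determine the best exponents in this last statement.

### 1.2. Part I: Universal Systems of Quadrics

Algebraic models of smooth manifolds go back to Seifert [Sei36] and Nash [Nas52]. Reductions to quadrics, through Veronese embeddings [Mum70] or auxiliary variables [Bau67], are also classical. These results do not bound the condition number. Lerario and Stecconi [LS20] relate condition number, reach and topology, with bounds that depend on the ambient dimension. To our knowledge, no bound independent of $M$ was known, even for fixed $l$.

The closest analogue of Theorem 1.1.1 is due to Gromov [Gro22, 1.1.B]. He approximates any continuous map within $\sqrt\varepsilon$ by an immersion of curvature $O(1/\sqrt\varepsilon)$, with a universal constant in high codimension. We borrow his idea of adding a small copy of a greatly stretched manifold. Curvature bounds do not provide equations, however, and the optimal order for the condition number turns out to be the square of his bound.

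We stretch $M$ by a Veronese embedding of very high degree. Veronese varieties have uniformly positive reach [CLR24], and the product test of Harrow and Montanaro [HM13] gives uniformly robust quadratic equations for them. There are far too many of these equations. The main step is to reduce their number to the codimension with absolute constants. To do so we compute a stable framing of $M$ by bounded bilinear operations, using Berezin's Toeplitz operators [Ber75].

### 1.3. Part II: Limits of the Testing Problem

The lower bound uses the residual of Levenberg's damped Newton step [Lev44]. This residual is uniformly close to a polynomial of bounded degree, so it cannot distinguish a suitable random torus from the whole sphere. If it is small on a fixed fraction of the sphere, then it is small on a great $(l+1)$-sphere, as in Milman's proof of Dvoretzky's theorem [MS86]. A degree argument rules this out.

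Theorem 1.1.3 uses a phenomenon known from spin glasses [ABC13]: the highest critical points of a Gaussian landscape are nondegenerate maxima. We prove the version we need.

## 2. Preliminaries

### 2.1. The Hypothesis Class

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for operator norms of linear and multilinear maps. For $P:\mathbb R^n\to\mathbb R^{n-l}$ and the closed unit disk $D^n$, put
$$\|P\|_{C^2}:=\max_{D^n}\sqrt{|P|^2+\|DP\|^2+\|D^2P\|^2},\qquad \delta(P):=\min_{D^n}\sqrt{|P|^2+\sigma_{\min}(DP)^2},$$
where $\sigma_{\min}$ is the $(n-l)$-th singular value. By [Tam26, §4.1], the condition number is $K(P)=\|P\|_{C^2}/\delta(P)$.

The class $\mathcal H_n(l,d,k)$ consists of the sets $P^{-1}(0)\cap D^n$, where $P$ is polynomial of degree at most $d$, has a zero in the open disk, and satisfies $K(P)\le k$. Using a disk of another fixed radius only changes the constants.

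The letters $c,C$ and the notation $O(\cdot)$ refer to positive absolute constants. Any dependence on other data is shown by a subscript.

### 2.2. Classical Estimates

Tensor products of Euclidean spaces carry the product inner product. A form $G$ of degree $j$ corresponds to the symmetric tensor $\widehat G$ with $G(y)=\langle\widehat G,y^{\otimes j}\rangle$. We use the following facts.

- **Banach [Ban38].** The operator norm of a real symmetric multilinear form $T$ on a Euclidean space is $\max_{|q|=1}|T(q,\dots,q)|$.
- **Federer [Fed59, 4.18].** A closed submanifold has reach at least $\rho$ if $\operatorname{dist}(y-x,T_x)\le|y-x|^2/2\rho$ for all its points $x,y$, where $T_x$ is the tangent space.
- **Lévy [MS86].** For fixed $\eta>0$, the $\eta$-neighbourhood of a set of $\nu_m$-measure at least $1/8$ has measure $1-o(1)$ as $m\to\infty$, uniformly in the set.
- **Sudakov–Fernique [AT07].** If continuous centred Gaussian processes on a compact set satisfy $\mathbb E(Y_s-Y_t)^2\le\mathbb E(Y'_s-Y'_t)^2$, then $\mathbb E\sup Y\le\mathbb E\sup Y'$. In particular, $\mathbb E\sup Y\le \ell\sqrt N$ if the index set lies in $D^N$ and $s\mapsto Y_s$ is $\ell$-Lipschitz into $L^2$.
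- **Gaussian concentration [Led01].** If all variances are at most $\varsigma^2$, each of the events $\pm(\sup Y-\mathbb E\sup Y)>t$ has probability at most $e^{-t^2/2\varsigma^2}$.

# Part I. Universal Systems of Quadrics

## 3. Geometric Properties of Veronese Embeddings

Fix $M,f,\varepsilon$ as in Theorem 1.1.1, and put $a:=\sqrt\varepsilon/4$.

### 3.1. The Veronese Model

For large $b$, embed $M$ with trivial normal bundle in the open unit ball of $\mathbb R^{l+b}$. Following Seifert, approximate in $C^1$ the projection $M\times D^b\to D^b$ of a thin tubular neighbourhood by a polynomial map. Its zero set in the tube is a regular copy of $M$. Homogenize the equations to a common degree $j$, and project centrally to the unit sphere $S$ of $W:=\mathbb R^{l+b+1}$.

We may thus assume the following.

- $M\subset S$, and $\langle p,e\rangle\ge1/2$ on $M$ for a fixed unit vector $e$.
- Forms $h_1,\dots,h_b$ of degree $j$ vanish on $M$, and $p,\nabla h_1(p),\dots,\nabla h_b(p)$ is a basis of $(T_pM)^\perp$ for every $p\in M$.

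The forms may have other common zeros. By Euler's identity, $\nabla h_i(p)\perp p$ on $M$.

Let $r$ be a large integer, depending on $M,f,\varepsilon$. Define
$$\mathcal V:=\operatorname{Sym}^{2r}W,\qquad\Psi_q:=q^{\otimes2r},\qquad X:=\{\Psi_p:p\in M\},\qquad L:=\operatorname{span}X .$$
Since $M$ lies in an open hemisphere, $X$ is a smoothly embedded copy of $M$ in $L$. The map
$$\Theta_p\xi:=(2r)^{-1/2}\tfrac{d}{dt}\big|_{t=0}(p+t\xi)^{\otimes2r}$$
is an isometry from $T_pM$ onto $T_{\Psi_p}X$.

We view elements of $W^{\otimes2r}$ as operators on $W^{\otimes r}$, so that $|\cdot|$ is the Hilbert–Schmidt norm. Elements of $\mathcal V$ are self-adjoint, with range in $\operatorname{Sym}^rW$. Define the quadratic map
$$Q(\Psi):=\big(\Psi^2-\Psi,\ |\Psi|^2-1\big)\in W^{\otimes 2r}\oplus\mathbb R .$$
It vanishes at every $\Psi_q$ with $q\in S$.

**Lemma 3.1.1.** *If $\Psi\in\mathcal V$ and $\eta:=|Q(\Psi)|\le1/10$, then $|\Psi-\Psi_q|\le8\eta$ for some $q\in S$.*

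*Proof.* Let $E$ be the spectral projection of $\Psi$ for the eigenvalues above $1/2$. Since $\operatorname{dist}(t,\{0,1\})\le2|t^2-t|$, we have $|\Psi-E|\le2\eta$. Also $\big||\Psi|-1\big|\le\eta$, so $|\sqrt{\operatorname{rank}E}-1|\le3\eta<\sqrt2-1$. Hence $E=v\otimes v$ for a unit vector $v\in\operatorname{Sym}^rW$.

Let $\omega$ be the largest squared inner product of $v$ with a tensor product of unit vectors. Lemma A.1 gives
$$1-\omega^2\le4\operatorname{dist}(v\otimes v,\mathcal V)^2\le16\eta^2 .$$
By Banach's theorem, $\omega=\langle v,q^{\otimes r}\rangle^2$ for some $q\in S$. Then $|E-\Psi_q|^2=2-2\omega\le32\eta^2$, and $2+\sqrt{32}<8$. ∎

Next we show that $L$ cuts $X$ out of the Veronese variety at a definite angle.

**Lemma 3.1.2.** *There is an open neighbourhood $U=-U$ of $M$ in $S$, independent of $r$, such that for large $r$*
$$\operatorname{dist}(\Psi_q,X)\le2\operatorname{dist}(\Psi_q,L)\qquad\text{for all }q\in U .$$

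*Proof.* As $\Psi_{-q}=\Psi_q$, it suffices to treat $q=p\cos\theta+\xi\sin\theta$. Here $p\in M$, the angle $\theta>0$ is small, and $\xi$ is a unit vector orthogonal to $p$ and $T_pM$.

Choose a linear combination $h$ of the $h_i$ with $\nabla h(p)=\xi$. Its coefficients are $O_M(1)$. Expand
$$h(y)=\sum_{i=0}^j\langle y,q\rangle^{j-i}G_i(y'),$$
where $y'$ is the projection of $y$ to $q^\perp$ and $G_i$ is a form of degree $i$. Then
$$G_0=\theta+O_M(\theta^2),\qquad|\widehat G_1|\le1+O_M(\theta),\qquad|\widehat G_i|=O_M(1).$$

The form $G(y):=\langle y,q\rangle^{2r-j}h(y)$ vanishes on $M$, so $\widehat G\perp L$. The tensor of $\langle y,q\rangle^{2r-i}G_i(y')$ is the average of $\binom{2r}i$ orthogonal tensors of norm $|\widehat G_i|$, and different $i$ give orthogonal tensors. Therefore
$$|\widehat G|^2=\sum_i|\widehat G_i|^2\binom{2r}{i}^{-1}\le G_0^2+\frac{1+O_M(\theta+1/r)}{2r}.$$
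When $\theta$ and $1/r$ are below a threshold depending only on the model of $M$, we obtain
$$\operatorname{dist}(\Psi_q,L)^2\ge\frac{G_0^2}{|\widehat G|^2}\ge\frac{2r\theta^2}{2r\theta^2+2}\ge\frac14\min\{2r\theta^2,2\}.$$
On the other hand, $|\Psi_q-\Psi_p|^2=2-2\cos^{2r}\theta\le\min\{2r\theta^2,2\}$. ∎

### 3.2. Bounded Multilinear Operations

The next lemma is a standard property of Toeplitz quantization. The modulus of continuity of $\Phi$ affects how large $r$ must be, but not the norm of $T$.

**Lemma 3.2.1.** *Let $S_0=-S_0$ be closed in $S$, and let $Y,Y'$ be Euclidean spaces. Let $\Phi:S_0\to\operatorname{Hom}(Y,Y')$ be continuous and even, with $\|\Phi(q)\|\le\beta$. There are linear maps $T:\mathcal V\otimes Y\to\mathcal V\otimes Y'$ with $\|T\|\le\beta$ such that*
$$\sup_{q\in S_0,\ |y|\le1}|T(\Psi_q\otimes y)-\Psi_q\otimes\Phi(q)y|\longrightarrow0\qquad(r\to\infty).$$

*Proof.* Regard $\Phi$ as a function on a closed subset of the projective space of $W\otimes\mathbb C$. Extend it to the whole projective space by Tietze's theorem, and retract its values onto the convex set $\{\|\cdot\|\le\beta\}$.

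Give the unit sphere of $W\otimes\mathbb C$ its invariant probability measure, and put $N:=\dim\mathcal V$. By Schur's lemma, $(I\Psi)(z):=\sqrt N\langle\Psi,z^{\otimes2r}\rangle$ embeds $\mathcal V$ isometrically in the complex $L^2$ space of this sphere, viewed as a real Hilbert space.

Set $T:=(I\otimes1)^*\Phi\,(I\otimes1)$, with $\Phi$ acting by multiplication. Then $\|T\|\le\beta$, and the squared error in the statement is at most
$$\int\|\Phi(z)-\Phi(q)\|^2\,N|\langle q,z\rangle|^{4r}\,dz .$$
The weight has integral one. Since $N$ grows polynomially in $r$, its mass on $\{|\langle q,z\rangle|\le1-\eta\}$ tends to zero for each $\eta>0$, uniformly in $q$. Uniform continuity of $\Phi$ finishes the proof. ∎

**Lemma 3.2.2.** *There is a bilinear map $B:L\times(\mathcal V\otimes W)\to L$ with $\|B\|\le3$ such that*
$$B(\Psi_p,\Psi_p\otimes\xi)=\langle p,e\rangle\,\Theta_p\xi\qquad(p\in M,\ \xi\in T_pM).$$

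*Proof.* Given $\zeta\in\mathcal V\otimes W$, contract one of its $2r$ symmetric factors with $e$. Let $\zeta_i\in W^{\otimes2r}$ be the result, with the last factor moved to position $i$. Put
$$\Gamma\zeta:=(2r)^{-1/2}\Big(\sum_{i\le r}\zeta_i-\sum_{i>r}\zeta_i\Big).$$
Permuting the positions permutes the $\zeta_i$ accordingly, so $\langle\zeta_i,\zeta_{i'}\rangle$ is the same for all $i\ne i'$. Hence
$$|\Gamma\zeta|^2=|\zeta_1|^2-\langle\zeta_1,\zeta_2\rangle\le2|\zeta|^2 .$$
Let $B(\Psi,\zeta)$ be the orthogonal projection to $L$ of the commutator $(\Gamma\zeta)\Psi-\Psi(\Gamma\zeta)$. Then $\|B\|\le2\sqrt2$.

Write $v:=p^{\otimes r}$ and $w:=r^{-1/2}\frac d{dt}|_{t=0}(p+t\xi)^{\otimes r}$, so that $w\perp v$. We have
$$\Psi_p=vv^\top,\qquad\Gamma(\Psi_p\otimes\xi)=\langle p,e\rangle\frac{wv^\top-vw^\top}{\sqrt2}.$$
The commutator equals $\langle p,e\rangle(wv^\top+vw^\top)/\sqrt2=\langle p,e\rangle\Theta_p\xi$, which lies in $L$. ∎

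### 3.3. An Absolute Łojasiewicz Inequality

Choose a continuous even map $\tilde f:S\to\mathbb R^{m+1}$ as follows. Its first $m$ coordinates extend $(1-2a)f$ and take values in $D^m$. Its last coordinate takes values in $[0,3]$, vanishes on $M$, and equals $3$ outside $U$. Thus $|\tilde f|\le4$.

Let $T':\mathcal V\to\mathcal V\otimes\mathbb R^{m+1}$ be given by Lemma 3.2.1 for $\tilde f$. Writing a dot for contraction in $\mathcal V$, define
$$g(\Psi):=\Psi\cdot T'\Psi\in\mathbb R^{m+1}.$$
This quadratic map comes from a bilinear map of norm at most $4$. For large $r$,
$$|g(\Psi_q)-\tilde f(q)|\le a/2\le1/8\qquad(q\in S).\tag{1}$$
From now on $Q$ and $g$ are restricted to $L$.

**Proposition 3.3.1.** *For large $r$, every $\Psi\in L$ with $|Q(\Psi)|\le1/100$ and $|g(\Psi)|\le2$ satisfies*
$$\operatorname{dist}(\Psi,X)\le24\,|Q(\Psi)| .$$
*Moreover, $|DQ(\Psi_p)\Xi|\ge|\Xi|/24$ for every $\Xi\in L$ normal to $X$ at $\Psi_p$.*

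*Proof.* Put $\eta:=|Q(\Psi)|$ and take $q$ from Lemma 3.1.1. Then $|g(\Psi)-g(\Psi_q)|\le4\cdot0.08\cdot2.08<0.7$. By (1), $|\tilde f(q)|<3$, so $q\in U$. Since $\operatorname{dist}(\Psi_q,L)\le8\eta$, Lemma 3.1.2 gives $\operatorname{dist}(\Psi,X)\le8\eta+16\eta$.

For small $t$, the point $\Psi_p+t\Xi$ satisfies both hypotheses and has distance $|t\Xi|$ from $X$. Letting $t\to0$ gives the second claim. ∎

## 4. Construction of the Complete Intersection

### 4.1. The System of Equations

For $p\in M$, let $\pi_p$ be the orthogonal projection of $W$ onto $T_pM$. Apply Gram–Schmidt to $p,\nabla h_1(p),\dots,\nabla h_b(p)$, and let $\kappa_p:W\to\mathbb R^{b+1}$ record inner products with the resulting frame. Then $|\pi_py|^2+|\kappa_py|^2=|y|^2$.

Let $T$ be given by Lemma 3.2.1 for
$$\Phi(\pm p)\,y:=\big(\pi_py/\langle p,e\rangle,\ \kappa_py\big)\in W\oplus\mathbb R^{b+1},$$
so that $\|T\|\le2$. For $\zeta=(\zeta',\zeta'')\in\mathcal V\otimes(W\oplus\mathbb R^{b+1})$, put
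$$\mathcal B(\Psi,\zeta):=(B(\Psi,\zeta'),\ \Psi\cdot\zeta'')\in L\oplus\mathbb R^{b+1}.$$
Then $\|\mathcal B\|\le4$, and
$$\mathcal B(\Psi_p,\Psi_p\otimes\Phi(p)y)=(\Theta_p\pi_py,\ \kappa_py).\tag{2}$$

The unknown is $z=(x,\Psi,u,y,\zeta)$, where $x\in\mathbb R^{m+1}$, $\Psi\in L$, $u\in W^{\otimes2r}\oplus\mathbb R$, $y\in W$, and $\zeta$ is as above. For $0<\lambda\le1/200$, define $F=(F_1,F_2,F_3,F_4)$ by
$$\begin{aligned}F_1&:=x-g(\Psi),&F_2&:=Q(\Psi)-\lambda u,\\F_3&:=\zeta-T(\Psi\otimes y),\qquad&F_4&:=(DQ(\Psi)^*u,\,0)+\mathcal B(\Psi,\zeta).\end{aligned}$$
The unknowns outnumber the equations by $\dim W-(b+1)=l$. The system is quadratic, and
$$|F(0)|+\|DF(0)\|+\|D^2F\|\le C .\tag{3}$$
It vanishes on
$$Z_0:=\{(g(\Psi_p),\Psi_p,0,0,0):p\in M\}\cong M .$$
By (1), $Z_0$ lies in the interior of $\Omega:=\{|x|,|u|,|y|,|\zeta|\le1\}$. No bound on $\Psi$ is imposed in $\Omega$.

**Proposition 4.1.1.** *There is an absolute choice of $\lambda$ such that, for large $r$, we have $F^{-1}(0)\cap\Omega=Z_0$ and*
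$$|F(z)|^2+\sigma_{\min}(DF(z))^2\ge c^2\qquad(z\in\Omega).$$

*Proof.* **I)** Let $z\in\Omega$ satisfy $\phi:=|F(z)|\le\lambda$. Then $|Q(\Psi)|\le2\lambda$ and $|g(\Psi)|\le2$. By Proposition 3.3.1 we can write $\Psi=\Psi_p+\Xi$, with $\Xi$ normal to $X$ and $t:=|\Xi|\le48\lambda$.

Put $J:=DQ(\Psi_p)$, and take $r$ so large that the error for $T$ in Lemma 3.2.1 is at most $\lambda$. The bounds on $F_2$ and $F_3$ give
$$\lambda u=J\Xi+O(t^2+\phi),\qquad\zeta=\Psi_p\otimes\Phi(p)y+O(\lambda|y|+\phi),\tag{4}$$
with constants independent of $\lambda$. Substitute these in $F_4$. Using (2), $DQ(\Psi)=J+O(t)$ and $t^2/\lambda\le48t$, we get
$$F_4(z)=\big(\lambda^{-1}J^*J\Xi+\Theta_p\pi_py,\ \kappa_py\big)+O\big(t+\lambda|y|+\phi/\lambda\big).$$

**II)** The map $J$ vanishes on $T_{\Psi_p}X$, so $J^*J\Xi$ is orthogonal to $\Theta_p\pi_py$. Proposition 3.3.1 gives $|J^*J\Xi|\ge t/576$. The main term above therefore has norm at least $c(t/\lambda+|y|)$, and so
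$$c\,(t/\lambda+|y|)\le C\lambda\,(t/\lambda+|y|)+C\phi/\lambda .$$
Fix an absolute $\lambda$ with $C\lambda\le c/2$. Then $t+|y|=O(\phi)$. By (4) and the bound on $F_1$, the quantities $|u|$, $|\zeta|$ and $|x-g(\Psi_p)|$ are also $O(\phi)$. We have proved
$$\operatorname{dist}(z,Z_0)\le C_*|F(z)|\qquad\text{for }z\in\Omega\text{ with }|F(z)|\le\lambda,\tag{5}$$
with $C_*$ absolute. In particular, $F$ has no other zeros in $\Omega$.

**III)** Differentiating (5) at $z_0\in Z_0$ gives $|DF(z_0)\xi|\ge|\xi|/C_*$ for every $\xi$ normal to $Z_0$. The dimension of the normal space equals the number of equations, so $\sigma_{\min}(DF(z_0))\ge1/C_*$. By (3) and (5),
$$\sigma_{\min}(DF(z))\ge1/C_*-CC_*|F(z)|$$
whenever $z\in\Omega$ and $|F(z)|\le\lambda$. Thus at each point of $\Omega$, either $|F|$ or $\sigma_{\min}(DF)$ exceeds an absolute constant. ∎

### 4.2. Rescaling

*Proof of Theorem 1.1.1.* Let $\Lambda(x,\Psi,u,y,\zeta):=(x,\Psi/a,u,y,\zeta)$ and $P:=a^2F\circ\Lambda$. The map $\Lambda$ sends the unit disk into $\Omega$, and its singular values lie in $[1,1/a]$. By (3), $\|P\|_{C^2}\le C$. By Proposition 4.1.1, $\delta(P)\ge ca^2$. Hence $K(P)=O(1/\varepsilon)$.

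Put $\iota(p):=(g(\Psi_p),a\Psi_p,0,0,0)$. By (1),
$$|\iota(p)|\le(1-2a)+\tfrac a2+a<1,\qquad|\iota(p)-f(p)|\le2a+\tfrac a2+a<\sqrt\varepsilon .$$
The zero set of $P$ in the unit disk is therefore exactly $\iota(M)$. To reach any larger $n$, append variables $z'$ and equations $z'=0$. The bounds $\|P\|_{C^2}\le C$ and $\delta(P)\ge ca^2$ persist. ∎

*Proof of Theorem 1.1.2(i).* Take $M=S^l$ and $\varepsilon=A/k$. Let $f$ be a height function composed with a Peano curve onto $D^m$. Then $\operatorname{dist}(x,\iota(M))^2\le A/k$ for every $x\in D^m$. ∎

# Part II. Limits of the Testing Problem

## 5. Lower Bounds for the Risk

### 5.1. Nearly Uniform Measures

**Definition 5.1.1.** A probability measure $\mu$ on $\Sigma_m$ is *$t$-uniform* if every polynomial $G$ of degree at most $t$ satisfies
$$\Big|\int G\,d\mu-\int G\,d\nu_m\Big|\le\frac19\max_{\Sigma_m}|G| .$$

**Theorem 5.1.1.** *For $l,k\ge1$ there are integers $t_0(k)$ and $m_0(l,k)$ with the following property. If $n\ge m\ge m_0$ and $\mu$ is $t_0d$-uniform on $\Sigma_m$, then every $Z\in\mathcal H_n(l,d,k)$ satisfies*
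$$\int\operatorname{dist}(x,Z)^2\,d\mu>\frac1{200k}.$$

*Proof.* Let $P$ define $Z$, with $\|P\|_{C^2}=1$ and $\delta(P)\ge1/k$. Put $a:=(100k)^{-1/2}\le1/10$, and suppose that the integral is at most $a^2/2$. Then $\mu\{\operatorname{dist}(\cdot,Z)\le a\}\ge1/2$.

**I)** For $x\in D^n$, write $J:=DP(x)$ and
$$\psi(x):=\min_{w\in\mathbb R^n}\Big(\frac{|w|^2}{a^2}+\frac{|P(x)+Jw|^2}{a^4}\Big)=\frac1{a^2}\big\langle P(x),(JJ^\top+a^2)^{-1}P(x)\big\rangle .$$
The minimizer $w(x)=-J^\top(JJ^\top+a^2)^{-1}P(x)$ is smooth in $x$. The second formula shows that $0\le\psi\le a^{-4}$ and that $\psi$ is $4a^{-6}$-Lipschitz.

If $z\in Z$ and $|z-x|\le a$, Taylor's formula gives $|P(x)+J(z-x)|\le a^2/2$, so $\psi(x)\le5/4$. Hence $\mu\{\psi\le5/4\}\ge1/2$.

**II)** Since $\|J\|\le1$, the series
$$(JJ^\top+a^2)^{-1}=\sum_{i\ge0}\frac{(1-JJ^\top)^i}{(1+a^2)^{i+1}}$$
converges at a rate depending only on $a$. Keeping $N$ terms approximates $\psi$ by a polynomial of degree at most $2Nd$, with values in $[0,a^{-4}]$ on $D^n$.

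Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $(-\infty,5/4]$ and to $0$ on $[2,\infty)$. Approximating $\chi$ by a polynomial on $[0,a^{-4}]$ and composing, we obtain a polynomial $G$ of degree at most $t_0(k)d$ with $|G-\chi\circ\psi|\le1/8$ on $D^n$. Since $|G|\le9/8$, uniformity gives
$$\nu_m\{\psi\le2\}\ge\int G\,d\nu_m-\frac18\ge\int G\,d\mu-\frac14\ge\frac18 .$$

**III)** Put $\eta:=a^6/8$. Fix an $\eta$-net of a great $(l+1)$-sphere of $\Sigma_m$, of size depending only on $l$ and $k$, and rotate it at random. By Lévy's inequality, for $m\ge m_0(l,k)$ some rotation places the whole net within $\eta$ of $\{\psi\le2\}$. On the rotated great sphere $\Sigma$ we then have $\psi\le2+2\eta\cdot4a^{-6}=3$.

**IV)** For $x\in\Sigma$, put $y_0:=x+w(x)$. Then
$$|y_0-x|\le\sqrt3\,a<0.18,\qquad|P(y_0)|\le\sqrt3\,a^2+\tfrac32a^2\le\frac1{25k}.$$
As in [Tam26, §4.2], follow the Newton flow $\dot y_t=-DP(y_t)^+P(y_0)$ for $0\le t\le1$, where $+$ denotes the pseudoinverse. Along it, $P(y_t)=(1-t)P(y_0)$. While the trajectory is in the disk, $\sigma_{\min}(DP(y_t))\ge1/2k$, so its speed is at most $0.08$. It therefore exists up to time $1$ and stays in the open disk.

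We obtain a continuous map $\varphi(x):=y_1$ from $\Sigma$ to $Z\cap\operatorname{int}D^n$ with $|\varphi(x)-x|<1/2$.

Let $\pi$ be the orthogonal projection to the span of $\Sigma$, followed by radial projection to $\Sigma$. It is smooth near every segment $[x,\varphi(x)]$. Thus $\pi\circ\varphi$ is homotopic to the identity of $\Sigma$, and so is onto. But its image lies in a smooth image of an $l$-manifold, which has measure zero in the $(l+1)$-sphere $\Sigma$. This is a contradiction. ∎

### 5.2. A Nearly Uniform Torus

The torus is a random linear image, in the spirit of [BW09], of a torus made of sparse vectors.

**Proposition 5.2.1.** *Fix $l$ and $t$. For large $m$, some smoothly embedded $l$-torus in $\Sigma_m$, of reach at least $c_l$, carries a $t$-uniform measure.*

*Proof.* Let $N:=(m+1)^{t+1}$ and $\mathbb T:=(\mathbb R/N\mathbb Z)^l$. Fix a smooth $\beta:\mathbb R^l\to[0,1]$, supported in $(-1,1)^l$ and equal to $1$ on $[-\frac12,\frac12]^l$. Take independent uniform unit vectors $\xi_{i,j}\in\mathbb R^m$, for $i\in(\mathbb Z/N\mathbb Z)^l$ and $0\le j\le l$. Set
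$$Y(s):=\sum_i\beta(s-i)\Big(\xi_{i,0}+\sum_{j=1}^l(s-i)_j\,\xi_{i,j}\Big),\qquad\gamma(s):=\frac{Y(s)}{2|Y(s)|}.$$
Let $\mu$ be the image under $\gamma$ of the Haar probability measure of $\mathbb T$.

**I)** The number of vectors is polynomial in $m$. With probability $1-o(1)$, their pairwise inner products are therefore at most $m^{-1/4}$ in absolute value. For large $m$, any combination of at most $2^{l+1}(l+1)$ of them then has norm within a factor $2$ of the norm of its coefficient vector. At most $2^l$ indices $i$ contribute to $Y(s)$. Hence $1/2\le|Y|\le C_l$, and the first two derivatives of $\gamma$ are bounded by $C_l$.

Given $s,s'$, choose $i$ with $s-i\in[-\frac12,\frac12]^l$. The coefficients of $\xi_{i,0},\dots,\xi_{i,l}$ in $\gamma(s)-\gamma(s')$ form the vector
$$\alpha\,(1,s-i)-\alpha'\,(1,s'-i),$$
where $\alpha\ge c_l$, and $\alpha'=0$ unless $s'-i\in(-1,1)^l$. The distance from $(1,v)$ to the line spanned by $(1,v')$ is at least $|v-v'|/\sqrt{1+|v'|^2}$. It follows that
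$$|\gamma(s)-\gamma(s')|\ge c_l\min\{1,\operatorname{dist}(s,s')\},$$
so $\gamma$ is an embedding. By Taylor's formula,
$$\operatorname{dist}\big(\gamma(s')-\gamma(s),T_{\gamma(s)}\big)\le C_l\min\{1,\operatorname{dist}(s,s')^2\}\le C_l'|\gamma(s')-\gamma(s)|^2 .$$
Federer's criterion gives the bound on the reach.

**II)** By rotation invariance, each $\gamma(s)$ has law $\nu_m$. The points $\gamma(s)$ and $\gamma(s')$ are independent except for a fraction at most $(4/N)^l$ of the pairs $(s,s')$. Let $(G_\alpha)$ be an orthonormal basis of the mean-zero polynomials of degree at most $t$ in $L^2(\nu_m)$. Then
$$\mathbb E\sum_\alpha\Big(\int G_\alpha\,d\mu\Big)^2\le(m+1)^t(4/N)^l\longrightarrow0 .$$
By the Markov and Cauchy–Schwarz inequalities, $\mu$ is $t$-uniform with probability $1-o(1)$. ∎

*Proof of Theorem 1.1.2(ii).* Apply Theorem 5.1.1 to the measure of Proposition 5.2.1 with $t=t_0d$. It also applies to $\nu_m$, which is $t$-uniform for every $t$. ∎

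## 6. Space-Filling Complete Intersections

### 6.1. A Polynomial with Many Nondegenerate Maxima

**Lemma 6.1.1.** *There are absolute constants $\rho_0,C_0\ge1$ with the following property. For $\rho\ge\rho_0$ and large $m$, some polynomial $H$ on $\mathbb R^m$ of degree $O(\rho^2)$ satisfies, on the ball $2\rho D^m$:*

1. *$\|D^iH\|\le C_0$ for $0\le i\le3$;*
2. *all eigenvalues of $D^2H$ are at most $-1/10$ wherever $H\ge0.9$;*
3. *every point of $\rho D^m$ is within $2\rho^{0.999}$ of a point where $H\ge0.94$.*

*Proof.* With independent standard Gaussian tensors $g_j$, put
$$G(x):=e^{-|x|^2/2}\sum_{j\ge0}\frac{\langle g_j,x^{\otimes j}\rangle}{\sqrt{j!}},\qquad u:=\sqrt{2m\log\rho}.$$
The field $G$ has covariance $e^{-|x-y|^2/2}$.

**I)** For unit $v$, let $Y(x,v)$ be one of $\pm\partial_v^iG(x)$ with $i\le3$, or $3G(x)+\partial_v^2G(x)$. Its variance $\varsigma^2$ is an absolute constant, equal to $9-6+3=6$ in the last case. The process is $C$-Lipschitz into $L^2$, so its expected supremum over a unit ball and all $v$ is at most $C\sqrt m$.

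Cover $2\rho D^m$ by $(5\rho)^m$ unit balls. Concentration and a union bound give
$$\sup Y\le C\sqrt m+\varsigma\sqrt{2m\log(6\rho)}$$
with probability $1-o(1)$. For large $\rho$ this yields $\|D^iG\|\le Cu$ and $3G+\partial_v^2G\le2.5\,u$.

**II)** Put $b:=\rho^{0.999}$, and cover $\rho D^m$ by $(3\rho/b)^m$ balls of radius $b$ centred in it. Each contains at least $(b/4)^m$ points at mutual distance at least $4$, whose correlations are at most $e^{-8}$. Comparison with independent variables shows that the expected maximum of $G$ on such a ball is at least
$$(1-o(1))\sqrt{1-e^{-8}}\,\sqrt{2m\log(b/4)}\ge0.99\,u .$$
The maximum is below $0.95\,u$ with probability at most $\rho^{-0.0016m}$. The probability that this happens for some ball is at most $(3\rho^{-0.0006})^m$, which is $o(1)$ for large $\rho$.

**III)** Let $M_i$ be the maximum modulus on $D^m$ of the homogeneous part of $G$ of degree $i$. Sudakov–Fernique gives $\mathbb E\max_{D^m}|\langle g_j,x^{\otimes j}\rangle|\le C(j+1)\sqrt m$. Hence
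$$\mathbb E\sum_iM_i(4\rho)^i\le C\sqrt m\,e^{8\rho^2}\sum_j\frac{(j+1)(4\rho)^j}{\sqrt{j!}}\le\sqrt m\,e^{C\rho^2}.$$
With probability at least $1/2$, the sum is at most twice this bound. By Banach's theorem, the derivatives of order at most three of the part of degree $i\ge1$ are then bounded on $2\rho D^m$ by $2i^32^{-i}\sqrt m\,e^{C\rho^2}$.

Thus a Taylor polynomial $H$ of $G/u$, of degree $O(\rho^2)$, approximates $G/u$ and its first three derivatives within $1/100$. Properties 1 and 3 follow. Property 2 follows from $3H+\partial_v^2H\le2.54$. ∎

### 6.2. The Space-Filling System

*Proof of Theorem 1.1.3.* **I)** Put $m:=n-l-1$, and write points of $\mathbb R^n$ as $(x,t,y)\in\mathbb R^m\times\mathbb R\times\mathbb R^l$. Let $\mathsf T$ be the Chebyshev polynomial of degree $\lceil\rho\rceil$. Let
$$\chi(h):=3\Big(\frac{C_0-h}{C_0-0.9}\Big)^j,$$
with $j=O(\log\rho)$ chosen so that $0\le\chi\le1/\rho$ on $[0.94,C_0]$. Note that $\chi(h)\ge3$ for $h\le0.9$. Define
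$$P(x,t,y):=\big((\nabla H)(\rho x),\ t-\mathsf T(y_1)-\chi(H(\rho x))\big).$$
Its degree and $C^2$ norm are at most $\rho^C$.

At a point of $D^n$ where $|P|<1$, we have $\chi(H(\rho x))<3$, so $H(\rho x)>0.9$. There the Jacobian in $(x,t)$ is block triangular, with diagonal blocks $\rho D^2H$ and $1$. By Lemma 6.1.1, its inverse has norm at most $\rho^C$. Hence $K(P)\le\rho^C$.

**II)** Let $(x,t,y)\in D^n$. Start the gradient flow of $H$ at a point within $2\rho^{0.999}$ of $\rho x$ where $H\ge0.94$. Along it $H$ increases, so property 2 gives $|\nabla H|\le C_0e^{-s/10}$ at time $s$. The trajectory has length at most $10C_0$. For large $\rho$ it stays in $2\rho D^m$, and it converges to a critical point $\rho x'$ with $H(\rho x')\ge0.94$.

Moving $y_1$ by at most $\pi/\rho$ gives $y'$ with $\mathsf T(y_1')=t$. Then $(x',\,t+\chi(H(\rho x')),\,y')$ is a zero of $P$ within $\eta:=4\rho^{-0.001}$ of $(x,t,y)$.

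Applying this to $(1-2\eta)z$ shows that every $z\in D^n$ is within $3\eta$ of a zero in the open disk. Take $\rho$ to be the larger of $(144/\varepsilon)^{500}$ and a sufficiently large absolute constant. Then $9\eta^2\le\varepsilon$ and $\rho^C\le\varepsilon^{-A'}$. ∎

# Appendix

## A. The Product Test over the Reals

The following estimate is a form of the product test [HM13]. We reproduce the induction of Soleimanifar and Wright [SW22, Theorem 15], with a weaker constant, because we need real factors.

For a unit vector $v\in W^{\otimes r}$, let $\omega(v):=\max\langle v,q_1\otimes\dots\otimes q_r\rangle^2$, the maximum being over unit vectors $q_i\in W$.

**Lemma A.1.** *We have $1-\omega(v)^2\le4\operatorname{dist}(v\otimes v,\operatorname{Sym}^{2r}W)^2$.*

*Proof.* Let $\Pi_r$ be the orthogonal projection onto the tensors invariant under each exchange of the factors $i$ and $r+i$. Its range contains $\operatorname{Sym}^{2r}W$. It therefore suffices to prove
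$$\Delta(v):=1-|\Pi_r(v\otimes v)|^2\ge\tfrac14\big(1-\omega(v)^2\big).$$
This is clear for $r=1$. For $r>1$, take a singular value decomposition $v=\sum_i\sqrt{\lambda_i}\,a_i\otimes b_i$ across the first factor, with $\lambda_1$ largest. Symmetrizing the first pair of factors of $v\otimes v$ gives, with tensor signs omitted inside the pairs,
$$\sum_i\lambda_i\,a_ia_i\otimes b_ib_i+\sum_{i<j}\sqrt{\lambda_i\lambda_j}\;\frac{a_ia_j+a_ja_i}{\sqrt2}\otimes\frac{b_ib_j+b_jb_i}{\sqrt2}.$$
The left factors are orthonormal, and the total squared norm is $1-\sum_{i<j}\lambda_i\lambda_j$. Applying $\Pi_{r-1}$ to the right factors gives
$$\Delta(v)\ge\lambda_1^2\,\Delta(b_1)+\sum_{i<j}\lambda_i\lambda_j .$$
The last sum equals $\frac12(1-\sum_i\lambda_i^2)\ge\frac12(1-\lambda_1)\ge\frac14(1-\lambda_1^2)$. By induction, $4\Delta(v)\ge1-\lambda_1^2\omega(b_1)^2$. Finally, $\omega(v)\ge\lambda_1\omega(b_1)$. ∎
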